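\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ring}{\K[\bX]}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Syz}{\operatorname{Syz}_{\bM}(\bF)}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sO}{\tilde{O}}

\title{Computing relations between commuting matrices\\ using randomized fast linear algebra}
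\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_1,\dots,M_r$ be commuting $d\times d$ matrices over a field $\K$ with at least $64d^4$ elements, and let $\omega$ be a feasible exponent of matrix multiplication. Given $d\times d$ matrices $F_1,\dots,F_m$, we study the module of polynomial relations $F_1p_1(M_1,\dots,M_r)+\dots+F_mp_m(M_1,\dots,M_r)=0$. We give a Monte Carlo algorithm which finds its reduced Gr\"obner basis, for any monomial order, in $(m+r)(d+\Delta)^{\omega+o(1)}$ field operations, where $\Delta$ is the codimension of this module. For fixed $r$, the ideal of relations between the $M_k$, which generalizes the minimal polynomial, is obtained in $\sO(d^\omega)$ operations. Treating matrices as vectors of length $d^2$ gives $\sO(d^{2\omega})$, or $\sO(d^{\omega+1})$ with some care. Still for fixed $r$, we give a Las Vegas algorithm which evaluates a polynomial of partial degrees less than $\beta_1,\dots,\beta_r$ at $(M_1,\dots,M_r)$ in expected time $\sO(d^\omega+\beta_1\cdots\beta_r)$; this extends Giesbrecht's theorem for one matrix. Commutativity is the only assumption on the $M_k$.
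\end{abstract}

\section{Introduction}

Let $\K$ be a field, write $\ring=\K[X_1,\dots,X_r]$, and let $\bM=(M_1,\dots,M_r)$ be pairwise commuting matrices in $\K^{d\times d}$, with $d\ge2$. Together with the identity $I$ they generate a commutative algebra $\cA=\K[\bM]$. When $r=1$, two basic tasks in $\cA$, finding the minimal polynomial and evaluating a polynomial, cost about as much as one matrix product, thanks to the Frobenius form \cite{Gie95}. We ask whether this remains true for several matrices. No comparable normal form can be expected, since classifying commuting pairs up to similarity is as hard as classifying arbitrary tuples \cite{GP69}.

We state the first task in terms of syzygies, viewing $\K^{d\times d}$ as a $\ring$-module through $p\cdot F=F\,p(\bM)$.

\begin{definition}
For $\bF=(F_1,\dots,F_m)$ in $(\K^{d\times d})^m$, the \emph{syzygy module} of $\bF$ is
\[
\Syz=\{(p_1,\dots,p_m)\in\ring^m \mid F_1\,p_1(\bM)+\dots+F_m\,p_m(\bM)=0\}.
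\]
The quotient $\ring^m/\Syz$ is isomorphic to $\cN=F_1\cA+\dots+F_m\cA$, and we write $\Delta=\dim_\K\cN$.
\end{definition}

\begin{problem}[Gr\"obner basis of syzygies of matrices]\label{pb:syz}\mbox{}\\
\textsf{Input:} a monomial order $\prec$ on $\ring^m$; commuting matrices $M_1,\dots,M_r$ and arbitrary matrices $F_1,\dots,F_m$ in $\K^{d\times d}$.\\
\textsf{Output:} the reduced $\prec$-Gr\"obner basis of $\Syz$.
\end{problem}

\begin{example}\label{ex:vectors}
If the $F_i$ vanish outside their first row, we get syzygies of vectors in the module $\K^{1\times d}$, and $\Delta\le d$. Neiger and Schost \cite{NS20} solve this case deterministically in $O(md^{\omega-1}+rd^\omega\log d)$ operations, where $\omega$ is the exponent of matrix multiplication.
\end{example}

\begin{example}\label{ex:ideal}
For $m=1$ and $F_1=I$, the syzygies form the \emph{ideal of relations} $\{p\mid p(\bM)=0\}$, which is the annihilator of the module $\K^{1\times d}$. Here $\Delta=\dim\cA$. This dimension is at most $d$ for $r\le 2$ \cite{Ger61}, and it can be of order $d^2$ for large $r$. Li, Luo, Song and Zeng \cite{LLSZ26} recently proved that it is always at most $2^rd$. In \cite[Ex.\,1.5]{NS20}, the computation of this ideal is reduced to Example~\ref{ex:vectors} in dimension $d^2$, which leads to the cost $O(rd^{2\omega}\log d)$.
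\end{example}

\begin{example}\label{ex:member}
Take $\bF=(I,B)$ for some matrix $B$, so that $\Delta\le2\dim\cA$, and a position over term order in which the second position is the larger. Then $B\in\cA$ if and only if the reduced basis has an element of the form $(-p,1)$, and in that case $B=p(\bM)$. Thus Problem~\ref{pb:syz} includes constructive membership testing in $\cA$.
\end{example}

\paragraph{Main result.}
We show that Problem~\ref{pb:syz} costs about as much as a syzygy computation for vectors of length $d+\Delta$. The value of $\Delta$ need not be known in advance. Our algorithms draw elements uniformly and independently from a finite set $\Gamma\subseteq\K$.

\begin{theorem}\label{thm:syz}
Problem~\ref{pb:syz} can be solved by a Monte Carlo algorithm, with error probability at most $16d^4/|\Gamma|$, using
\[
(m+r)\,(d+\Delta)^{\omega+o(1)}
\]
operations in $\K$. The term $o(1)$ tends to $0$ as $d\to\infty$, uniformly in all other parameters. If $m$ and $r$ are fixed, a variant with the same error bound uses $O(d^\omega\log(d)^{r+3})$ operations.
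\end{theorem}

For fixed $r$, this gives the ideal of relations, the dimension of $\cA$ and a membership test in $\sO(d^\omega)$ operations; the cost remains $d^{\omega+o(1)}$ as long as $r=o(\log d)$. For arbitrary $r$, the cost of these three tasks is never above the bound quoted in Example~\ref{ex:ideal}, up to the $o(1)$. Note that a basis of $\cA$, written as a list of matrices, has $\Delta d^2$ entries. This is already $d^3$ when $\Delta=d$, so the algorithm must work without ever forming one.

\paragraph{Overview of the algorithm.}
We compute multiplication matrices of size $\Delta$ for the module $\cN$, and then call the algorithm of \cite{NS20}. A first idea is to replace each $Z\in\cN$ by $UZ$, by $ZV$, or by both, where $U$ has few rows and $V$ has few columns. This fails even for $r=4$.

\begin{example}\label{ex:hard}
Let $A_1,A_2$ be the multiplication matrices of $\K[X,Y]/\langle X,Y\rangle^s$ in its monomial basis, and let
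\[
\bM=(A_1\otimes I,\;A_2\otimes I,\;I\otimes A_1^{\mathsf T},\;I\otimes A_2^{\mathsf T}),\qquad d=\tbinom{s+1}{2}^2 .
\]
For monomials $\mu,\nu$ of degree $s-1$, the matrix $\mu(A_1,A_2)\otimes\nu(A_1,A_2)^{\mathsf T}$ has a single nonzero entry, in row $(1,\nu)$ and column $(\mu,1)$. Hence $\cA$ contains all matrices supported on a certain $s\times s$ block. If $U$ has fewer than $s=\Theta(d^{1/4})$ rows and $V$ has fewer than $s$ columns, then some $Z$ of rank one in this block satisfies $UZ=0$ and $ZV=0$.
\end{example}

Instead we take many vectors $u_i$ and $v_j$, but keep only the scalars $u_iZv_j$ with $ij\le\Delta$. For random vectors these determine $Z\in\cN$. They are contained in logarithmically many blocks $UZV$ of size $a\times b$, with $ab$ of order $\Delta$.

These blocks are needed for all $Z$ in a spanning family of $\cN$. Suppose this family consists of all products $PQ$, where $P$ takes about $b$ values and $Q$ about $a$ values. Then the matrices $UP$ have about $\Delta$ rows in total, the matrices $QV$ have about $\Delta$ columns in total, and one matrix product gives all the blocks $UPQV$. We therefore need a spanning family made of few pieces, each of which factors in nearly every aspect ratio.

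For fixed $r$, boxes of monomials are suitable pieces. For large $r$ there are too many of them. We then pass to random generators of $\cA$, chosen so that the row rank profile of their squarefree products is a shifted simplicial complex, in every characteristic. We prove that all shifted complexes with at most $\Delta$ faces are covered at once by $\Delta^{o(1)}$ product sets of size $\Delta^{1+o(1)}$.

\paragraph{Previous work.}
For $r=1$, the minimal polynomial is obtained in $\sO(d^\omega)$ operations, by a Las Vegas algorithm \cite{Gie95} or deterministically \cite{Sto01}. For several matrices, Kehrein, Kreuzer and Robbiano \cite[Sec.\,4.1.2]{KKR05} adapted the Buchberger--M\"oller algorithm, and Neiger and Schost obtained the bound of Example~\ref{ex:ideal}. Holbrook and O'Meara \cite{HO20} compute $\dim\cA$ for triples by a structured rank computation on flattened products, and Pascoe \cite{Pas19} computes the algebra generated by arbitrary complex matrices from a matrix of size $d^2$. All these methods handle vectors of length $d^2$. If one runs the algorithm of \cite{NS20} while exploiting the block diagonal shape of the matrices $I\otimes M_k$, the cost for fixed $r$ drops to $\sO(d^{\omega+1})$. We have not found a better bound for arbitrary commuting matrices in the literature. These earlier algorithms are deterministic, whereas ours is not, and we do not know how to certify its output within the same cost.

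Change of order algorithms \cite{FGLM93,FM17,HNRS20,BNS22,BNP26} also compute ideals of relations, but they start from the quotient ring itself, where the vector representing $1$ has the same annihilator as the whole module. Example~\ref{ex:hard} shows how far a general module can be from this situation.

Several of our ingredients have classical origins. Two-sided block projections go back to Coppersmith \cite{Cop94}, and Kaltofen and Villard \cite{KV04} compute them by baby steps and giant steps for the powers of one matrix. The idea that generic coordinates make a greedy basis stable under exchanges is that of generic initial ideals \cite{Gal74,BS87} and of algebraic shifting \cite{Kal02}; it also motivates the structural assumption in \cite[Def.\,1.8]{NS20}.

\paragraph{The converse task: evaluation.}
Example~\ref{ex:member} turns a matrix of $\cA$ into a polynomial. Our second result concerns the opposite direction.

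\begin{problem}[Evaluation at commuting matrices]\label{pb:eval}\mbox{}\\
\textsf{Input:} commuting $M_1,\dots,M_r\in\K^{d\times d}$; a polynomial $p\in\ring$ with $\deg_{X_k}p<\beta_k$ for all $k$.\\
\textsf{Output:} the matrix $p(\bM)$.
\end{problem}

\begin{theorem}\label{thm:eval}
Let $r$ be fixed and assume $|\Gamma|\ge2d$. Problem~\ref{pb:eval} can be solved by a Las Vegas algorithm using an expected number of $\sO(d^\omega+\beta_1\cdots\beta_r)$ operations in $\K$.
\end{theorem}

Both terms have a matching obstruction: the input has $\beta_1\cdots\beta_r$ coefficients, and evaluating $X_1^2$ is as hard as multiplying matrices. The case $r=1$ is due to Giesbrecht \cite{Gie95}. For $r=2$ and $\beta_1=\beta_2\approx\sqrt d$, the method of Paterson and Stockmeyer \cite{PS73}, with its linear combinations grouped as in \cite{BK78}, costs $O(d^{\omega+1/2})$. Horner's rule in one variable combined with Giesbrecht's algorithm in the other has the same exponent, and we know of no earlier bound with a smaller one. Our proof uses the maximal rank argument of Flanders \cite{Fla62}, which is also the starting point of the dimension bound in \cite{LLSZ26}.

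\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the cost model and lists the results we quote. Theorem~\ref{thm:syz} is proved in Section~\ref{sec:syz} and Theorem~\ref{thm:eval} in Section~\ref{sec:eval}. The two proofs are independent.

\section{Notations and definitions}\label{sec:prelim}

\paragraph{Cost model.}
We count operations in $\K$, including random draws. As in \cite{NS20}, manipulations of indices and monomials are not counted. The notation $\sO$ hides logarithmic factors; when $r$ is fixed, their exponent and the implied constant may depend on $r$. Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$.

We fix $2<\omega\le3$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Cutting into blocks, the product of an $x\times d$ matrix by a $d\times y$ matrix costs
\begin{equation}\label{eq:mm}
O\big(xy\,d^{\omega-2}+(x+y)\,d^{\omega-1}+d^\omega\big).
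\end{equation}
The rank profiles of an $x\times y$ matrix, and hence a largest invertible submatrix, are found in $O(xy\min(x,y)^{\omega-2})$ operations \cite[Sec.\,2.2]{Sto00}. Univariate polynomials are multiplied in softly linear time \cite{CK91}.

If $\K$ is a finite field too small for our theorems, one can work in an extension of degree $O(\log d)$. This changes neither the reduced Gr\"obner basis nor $p(\bM)$, and it multiplies the cost by a polylogarithmic factor.

\paragraph{Quoted results.}
We use the following three facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:sz} A nonzero polynomial of total degree at most $e$ vanishes at a random point with coordinates in $\Gamma$ with probability at most $e/|\Gamma|$ \cite{Sch80}.
\item\label{f:ns} Given a monomial order, commuting matrices $M'_1,\dots,M'_r\in\K^{D\times D}$ and vectors $f_1,\dots,f_m\in\K^{1\times D}$, the reduced Gr\"obner basis of $\{(p_1,\dots,p_m)\mid\sum_if_i\,p_i(M'_1,\dots,M'_r)=0\}$ can be computed in $O(mD^{\omega-1}+rD^\omega\log(2D))$ operations \cite[Thm.\,1.7]{NS20}.
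\item\label{f:dim} Over any field, $\dim\cA\le(2^r-1)(d-1)+1$ \cite[Thm.\,1.1]{LLSZ26}. Hence $\Delta\le m2^rd$.
\end{enumerate}
The last one serves only to express costs in terms of $d$ alone.

\paragraph{Boxes and chains.}
A \emph{box} is a tuple $\beta=(\beta_1,\dots,\beta_r)$ of powers of two, with $1$ allowed. Its volume is $\vol\beta=\beta_1\cdots\beta_r$, and $\ring_{<\beta}$ is the span of the monomials $\bX^e$ with $e<\beta$ entrywise.

A \emph{chain} is a sequence $(\cC_0,\dots,\cC_q)$ of nonempty lists of $d\times d$ matrices. Its \emph{products} are the matrices $C_0C_1\cdots C_q$ with $C_h\in\cC_h$. Its \emph{length} is $q+1$, its \emph{width} is $\max_h|\cC_h|$, and its \emph{volume} is $\prod_h|\cC_h|$.

\section{Computing syzygies of matrices via projections}\label{sec:syz}

This section proves Theorem~\ref{thm:syz}. Throughout, $N=2^t$ with $t\ge1$ is a guess for $\Delta$, which the algorithm doubles until it is large enough. Section~\ref{sec:proj} defines the projection and shows how to apply it to all products of a chain. Sections~\ref{sec:shift} and~\ref{sec:cover} construct a few chains whose products span a subspace of $\cN$ of dimension at least $\min(N,\Delta)$. Section~\ref{sec:main} assembles the algorithm.

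\subsection{Projecting on both sides}\label{sec:proj}

Let $U\in\K^{N\times d}$ have rows $u_i$, and let $V\in\K^{d\times2N}$ have columns $v_j$. Write $U_a$ for the first $a$ rows of $U$ and $V_b$ for the first $b$ columns of $V$. For $Z\in\K^{d\times d}$, let $\sigma(Z)$ be the row vector of length $2N(t+1)$ which lists the entries of the blocks
\[
U_a\,Z\,V_b,\qquad a\in\{1,2,4,\dots,N\},\quad b=2N/a .
\]
If $ij\le N$ then $u_iZv_j$ is an entry of $\sigma(Z)$, as one sees by taking for $a$ the least power of two with $a\ge i$.

\begin{lemma}\label{lem:inj}
Let $\cW\subseteq\K^{d\times d}$ be a subspace of dimension $\delta\le N$. For random $U$ and $V$, the map $\sigma$ is injective on $\cW$ with probability at least $1-2N/|\Gamma|$.
\end{lemma}

\begin{proof}
Set $\cW_0=\cW$. While $\cW_{j-1}\ne0$, choose a column vector $\bar v_j$ which maximizes $c_j=\dim(\cW_{j-1}\bar v_j)$, and set $\cW_j=\{Z\in\cW_{j-1}\mid Z\bar v_j=0\}$. The $c_j$ are positive and have sum $\delta$. They are nonincreasing, because $c_{j+1}\le\dim(\cW_{j-1}\bar v_{j+1})\le c_j$. Therefore $jc_j\le N$, and the $\delta$ linear forms $Z\mapsto u_iZv_j$ with $i\le c_j$ are coordinates of $\sigma$.

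Choose a basis of $\cW$ whose $j$th group of elements is a basis of $\cW_{j-1}$ modulo $\cW_j$. The determinant of our $\delta$ forms on this basis is a polynomial of degree at most $2\delta$ in the entries of $U$ and $V$. By \ref{f:sz}, it suffices to show that it is nonzero.

Substitute $\bar v_j$ for $v_j$. The matrix becomes block triangular, since the $j$th group annihilates $\bar v_1,\dots,\bar v_{j-1}$. Its $j$th diagonal block is obtained by applying $u_1,\dots,u_{c_j}$ to $c_j$ independent vectors $Z\bar v_j$, so the determinant of this block is a nonzero polynomial in the entries of $U$. The product of these determinants is nonzero as well.
\end{proof}

From now on we write $M_0=I$.

\begin{lemma}\label{lem:bsgs}
Given a chain of length $\ell$, width $W$ and volume $\Pi$, the vectors $\sigma(ZM_k)$ for all its products $Z$ and all $0\le k\le r$ can be computed in
\[
O\big(t\,\ell\,(W+r+r\Pi/N)\,(d+N)^\omega\big)
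\]
operations in $\K$.
\end{lemma}

\begin{proof}
Let the chain be $(\cC_0,\dots,\cC_q)$, put $\pi_h=|\cC_0|\cdots|\cC_h|$, and fix one of the $t+1$ pairs $(a,b)$. Let $h$ be the least index with $\pi_h\ge b$, or $h=q$ if there is none. In both cases $\pi_h\le bW$ and $b\Pi/\pi_h\le\max(\Pi,b)$.

Stack all the matrices $U_aC_0\cdots C_h$ into one matrix with $x=a\pi_h$ rows. Place all the matrices $C_{h+1}\cdots C_qM_kV_b$ side by side in one matrix with $y=(r+1)b\Pi/\pi_h$ columns. The product of these two matrices consists of the required blocks $U_aZM_kV_b$. Since $ab=2N$,
\[
x\le2NW,\qquad y\le(r+1)(\Pi+2N),\qquad xy=2(r+1)N\Pi .
\]
By \eqref{eq:mm}, this product costs $O((W+r+r\Pi/N)(d+N)^\omega)$.

The left factor is built from $U_a$ in at most $\ell$ stages, each of which multiplies the current stack by every matrix of the next list. A stage costs $O(xd^{\omega-1}+Wd^\omega)$. The right factor is built from $V_b$ in the same way, starting with the list $(M_0,\dots,M_r)$ and then using $\cC_q,\cC_{q-1},\dots$; here a stage costs $O(yd^{\omega-1}+(W+r)d^\omega)$. Each stage is thus within the bound found for the final product.
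\end{proof}

\subsection{A shifted row rank profile}\label{sec:shift}

Let $n=r\lceil\log d\rceil$, let $B_0=I$, and let $B_1,\dots,B_n$ be the matrices $M_k^{2^l}$ for $k\in[r]$ and $0\le l<\lceil\log d\rceil$. By the Cayley--Hamilton theorem and binary expansion of exponents, $\cN$ is spanned by the matrices $F_i\prod_{j\in S}B_j$, for $i\in[m]$ and $S\subseteq[n]$.

We replace both the $B_j$ and the omitted factors $I$ by generic combinations. Over the field $\mathbb L$ of rational functions in new indeterminates $z_{i,h}$ and $y_{j,\epsilon,h}$, define
\[
G_i=\sum_{h=1}^m z_{i,h}F_h,\qquad
L_{j,\epsilon}=\sum_{h=0}^n y_{j,\epsilon,h}B_h,\qquad
Z_{(i,S)}=G_i\prod_{j\in S}L_{j,1}\prod_{j\in[n]\setminus S}L_{j,0},
\]
for $i\in[m]$, $j\in[n]$, $\epsilon\in\{0,1\}$ and $S\subseteq[n]$. The $L_{j,\epsilon}$ commute with one another. The $Z_{(i,S)}$ lie in $\cN\otimes\mathbb L$ and specialize to the spanning family above, so their rank over $\mathbb L$ is $\Delta$.

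For subsets of $[n]$, write $T<S$ if the largest element of the symmetric difference $T\triangle S$ lies in $S$. Order the pairs $(i,S)$ first by $i$, then by $S$. Let $\cE$ be the row rank profile for this order, that is, the set of pairs $x$ such that $Z_x$ is not an $\mathbb L$-linear combination of the $Z_{\xi}$ with $\xi<x$. It has $\Delta$ elements.

\begin{lemma}\label{lem:moves}
The set $\cE$ is closed under the following moves, each of which decreases the order:
\begin{enumerate}[label=(\alph*)]
\item $(i,S)\to(i-1,S)$, for $i\ge2$;
\item $(i,S)\to(i,S\setminus\{j\})$, for $j\in S$;
\item $(i,S)\to(i,(S\setminus\{j\})\cup\{j-1\})$, for $j\in S$ with $j\ge2$ and $j-1\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\to x'$ be a move, with $x=(i,S)$. Clearly $x'<x$. Define an involution $\tau$ of the set of all pairs as follows. In case (a) it exchanges the values $i-1$ and $i$ of the first component. In case (b) it replaces the second component $T$ by $T\triangle\{j\}$. In case (c) it applies the transposition of $j-1$ and $j$ to the second component. In each case $\tau(x')=x$.

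There is a $\K$-automorphism $\varphi$ of $\mathbb L$, permuting the indeterminates, such that $\varphi(Z_\xi)=Z_{\tau(\xi)}$ for all pairs $\xi$. It exchanges $G_{i-1}$ with $G_i$ in case (a), $L_{j,0}$ with $L_{j,1}$ in case (b), and $L_{j-1,\epsilon}$ with $L_{j,\epsilon}$ for both $\epsilon$ in case (c).

We claim that $\xi<x'$ implies $\tau(\xi)<x$. Write $\xi=(h,T)$. In case (a), either $h<i-1$ and $\tau(\xi)=\xi$, or $h=i-1$, $T<S$ and $\tau(\xi)=(i,T)$; the claim holds in both situations. In cases (b) and (c), write $x'=(i,S')$. Only $h=i$ needs an argument. Then $k=\max(T\triangle S')$ lies in $S'$, so $k\ne j$. In case (b) we have $\tau(T)\triangle S=T\triangle S'$, and its maximum $k$ lies in $S$. In case (c) we have $\tau(T)\triangle S=\tau(T\triangle S')$; since $k\ne j$, the maximum of this set is $\tau(k)$, which lies in $\tau(S')=S$. This proves the claim.

If $x'\notin\cE$, then $Z_{x'}=\sum_{\xi<x'}\lambda_\xi Z_\xi$ with $\lambda_\xi\in\mathbb L$. Applying $\varphi$ gives $Z_x=\sum_{\xi<x'}\varphi(\lambda_\xi)Z_{\tau(\xi)}$, so $x\notin\cE$ by the claim.
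\end{proof}

Write $T\preceq S$ if there is an injection $f:T\to S$ with $f(j)\ge j$ for all $j\in T$. Sorting, we may take $f$ increasing. Then $T$ is reached from $S$ by deleting the elements outside $f(T)$ and shifting the others down, smallest first. Let $w(S)$ be the number of sets $T\preceq S$, and put
\[
\mathcal H_N=\{(i,S)\mid i\in[m],\ S\subseteq[n],\ i\,w(S)\le N\}.
\]
Since $w(S)\ge2^{|S|}$, and $w(S)>j$ for every $j\in S$, each $(i,S)\in\mathcal H_N$ satisfies
\[
|S|\le t,\qquad i\le m':=\min(m,N),\qquad S\subseteq[n'],\ \text{ where } n':=\min(n,N).
\]

Now give random values in $\Gamma$ to the coefficients of the $G_i$ with $i\le m'$ and of the $L_{j,\epsilon}$ with $j\le n'$. If all these $L_{j,0}$ are invertible, set
\[
Y_j=L_{j,1}L_{j,0}^{-1}\quad(j\le n'),\qquad Y^S=\prod_{j\in S}Y_j\quad(S\subseteq[n']).
\]
The inverse of a matrix is a polynomial in it, so $Y_j\in\cA$.

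\begin{proposition}\label{prop:span}
With probability at least $1-N(N+d+1)/|\Gamma|$, the $Y_j$ are defined and the family $(G_iY^S)_{(i,S)\in\mathcal H_N}$ contains $\min(N,\Delta)$ linearly independent matrices.
\end{proposition}

\begin{proof}
Let $\cE'$ consist of the $\delta=\min(N,\Delta)$ smallest elements of $\cE$. By Lemma~\ref{lem:moves}, it is closed under the three moves. If it contains $(i,S)$, it therefore contains the $i\,w(S)$ pairs $(h,T)$ with $h\le i$ and $T\preceq S$. Hence $\cE'\subseteq\mathcal H_N$.

Before specialization, the matrices $Z_x$ for $x\in\cE'$ are independent and have the common right factor $\prod_{j>n'}L_{j,0}$. Removing this factor leaves independent matrices $Z'_x$, whose entries are polynomials of degree at most $N+1$. Some $\delta\times\delta$ minor of the array of their entries is thus a nonzero polynomial, of degree at most $N(N+1)$. The product of the $\det L_{j,0}$ for $j\le n'$ is a nonzero polynomial too, as each $L_{j,0}$ specializes to $I$, and it has degree at most $Nd$. When neither polynomial vanishes, the matrices $G_iY^S=Z'_{(i,S)}\prod_{j\le n'}L_{j,0}^{-1}$ for $(i,S)\in\cE'$ are independent. We conclude by \ref{f:sz}.
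\end{proof}

\subsection{Covering by chains}\label{sec:cover}

The set $\mathcal H_N$ does not depend on $\bM$ or $\bF$. We now cover it by few product sets, using the parameters
\[
s=\lceil t^{1/2}\rceil,\qquad
\theta=2t\cdot2^{\lceil t^{1/4}\rceil},\qquad
\kappa=(t+1)\,(\theta+1)^{3s}\,(4t)^{t^{3/4}} .
\]
Note that $\log\kappa=O(t^{3/4}\log(2t))$, so $\kappa=N^{o(1)}$.

\begin{proposition}\label{prop:cover}
There are at most $\kappa$ chains, each of length at most $4t$, width at most $\max(m,n,\kappa)$ and volume at most $\kappa N$, whose products all lie in $\cN$ and include $G_iY^S$ for every $(i,S)\in\mathcal H_N$. They can be built from the $G_i$ and $Y_j$ in $O(t^2\kappa^2(m+n)d^\omega)$ operations.
\end{proposition}

\begin{proof}
Let $\theta'=\min(\theta,n')$. A \emph{type} consists of
\begin{itemize}
\item an integer $e_0\in\{0,\dots,t\}$;
\item integers $0=k_0<k_1<\dots<k_q\le\theta'$, with $0\le q\le s$;
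\item a set $R\subseteq[\theta']$ with fewer than $2s$ elements;
\item integers $e_1,\dots,e_\nu\in[t]$, with $0\le\nu\le t^{3/4}$.
\end{itemize}
The number of types is at most $(t+1)(\theta+1)^{s}(\theta+1)^{2s}(t+1)^{t^{3/4}}\le\kappa$. To a type we attach the following lists, in this order:
\begin{itemize}
\item the list of the $G_i$ with $i\le\min(m',2^{e_0})$;
\item for each $h\in[q]$, the list of the $Y^T$ with $T\subseteq\{k_{h-1}+1,\dots,k_h\}$ and $|T|=s$;
\item the list with the single element $Y^R$;
\item for each $h\in[\nu]$, the list of the $Y_j$ with $j\le\min(n',2^{e_h})$.
\end{itemize}
We keep the types for which no list is empty and the volume is at most $\kappa N$. The resulting chains have their products in $\cN$, length at most $2+s+t^{3/4}\le4t$, and width at most $\max(m,n,\theta^s)\le\max(m,n,\kappa)$. Each matrix in a list takes $O(t)$ matrix products to compute, which gives the stated cost. It remains to find a kept type for a given $(i,S)\in\mathcal H_N$.

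\emph{Large elements.} Let $S_0=S\cap[\theta]$, and let $j_1,\dots,j_\nu$ be the other elements of $S$. Choose any $T_0\preceq S_0$, and then distinct integers $a_1,\dots,a_\nu$ outside $T_0$ with $a_h\in[j_h]$. Since $|S|\le t$, there are at least $j_h-t\ge j_h/2$ choices for $a_h$. The set $T=T_0\cup\{a_1,\dots,a_\nu\}$ satisfies $T\preceq S$. A given $T$ arises at most $t^\nu$ times, because $T$ and the sequence $(a_h)$ in $T$ determine $T_0$. Therefore
\begin{equation}\label{eq:high}
w(S)\ \ge\ w(S_0)\prod_{h=1}^{\nu}\frac{j_h}{2t}.
\end{equation}
Each factor $j_h/(2t)$ exceeds $2^{t^{1/4}}$, and $w(S)\le2^t$, so $\nu\le t^{3/4}$. We set $e_0=\lceil\log i\rceil$ and $e_h=\lceil\log j_h\rceil$ for $h\in[\nu]$.

\emph{Small elements.} Let $q=\max(0,\lfloor|S_0|/s\rfloor-1)$, which is at most $s$. Cut $S_0$, in increasing order, into groups $T_1,\dots,T_q$ of $s$ elements followed by a remainder $R$. Then $|R|<2s$, and $|R|\ge s$ if $q>0$. Let $k_h=\max T_h$. Suppose we pick, for each $h\in[q]$, any $s$ elements of $\{k_{h-1}+1,\dots,k_h\}$. The union $T$ of these picks satisfies $T\preceq S_0$: send the $h$th pick into $T_{h+1}$, or into $R$ if $h=q$. Different picks have different unions, so
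\begin{equation}\label{eq:low}
\prod_{h=1}^q\binom{k_h-k_{h-1}}{s}\ \le\ w(S_0).
\end{equation}

We have defined a type, and $G_iY^S=G_iY^{T_1}\cdots Y^{T_q}Y^RY_{j_1}\cdots Y_{j_\nu}$ is one of its products. By \eqref{eq:low} and \eqref{eq:high}, its volume is at most
\[
2i\cdot w(S_0)\cdot\prod_{h=1}^\nu2j_h\ \le\ 2\,(4t)^\nu\,i\,w(S)\ \le\ \kappa N .
\]
This type is therefore kept.
\end{proof}

\subsection{Computing the Gr\"obner basis}\label{sec:main}

\begin{algorithm}[\textsc{MatrixSyzygies}]\label{algo:syz}\mbox{}\\
\textsf{Input:} $\prec$, $\bM$ and $\bF$ as in Problem~\ref{pb:syz}.\\
\textsf{Output:} the reduced $\prec$-Gr\"obner basis of $\Syz$, with high probability.
\begin{enumerate}[label=\textbf{\arabic*.}]
\item Compute $B_1,\dots,B_n$, and set $N\leftarrow1$.
\item \textsf{Repeat}
  \begin{enumerate}[label=\textbf{\alph*.}]
  \item $N\leftarrow2N$.
  \item Draw the $G_i$ and $L_{j,\epsilon}$ for $i\le m'$ and $j\le n'$, and fail if some $L_{j,0}$ is singular. Compute the $Y_j$ and the chains of Proposition~\ref{prop:cover}.
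  \item Draw $U$ and $V$. For $0\le k\le r$, use Lemma~\ref{lem:bsgs} to compute the matrix $P_k$ with rows $\sigma(ZM_k)$, where $Z$ runs through the products of all chains.
  \item $\rho\leftarrow\operatorname{rank}P_0$.
  \end{enumerate}
  \textsf{Until} $\rho<N$.
\item If $\rho=0$, return the $m$ coordinate vectors. Otherwise find row indices $\mathcal I$ and column indices $\mathcal J$ such that $Q=P_0[\mathcal I,\mathcal J]$ is invertible of size $\rho$.
\item Set $M'_k\leftarrow P_k[\mathcal I,\mathcal J]\,Q^{-1}$ for $k\in[r]$, and $f_i\leftarrow\sigma(F_i)[\mathcal J]\,Q^{-1}$ for $i\in[m]$.
\item Return the result of \ref{f:ns} on $\prec$, $(M'_k)$ and $(f_i)$, and fail if this call exceeds its cost bound.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:main}
Algorithm~\ref{algo:syz} returns the correct result with probability at least $1-16d^4/|\Gamma|$. With $\lambda=1+\log(d+\Delta)$, it always uses at most
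\[
(m+r)\,(d+\Delta)^\omega\;2^{O(\lambda^{3/4}\log\lambda)}
\]
operations in $\K$.
\end{proposition}

\begin{proof}
All products of the chains lie in $\cN$, so $\rho\le\Delta$ whatever the random choices are. The loop thus ends at the latest when $N$ first exceeds $\Delta$, and $N\le\max(2,2\Delta)\le2d^2$ throughout.

Call an iteration \emph{good} if it does not fail and gives $\rho\ge\min(N,\Delta)$. By Propositions~\ref{prop:span} and~\ref{prop:cover}, the products include $\min(N,\Delta)$ independent matrices, except with probability $N(N+d+1)/|\Gamma|$. Since $U$ and $V$ are drawn afterwards, Lemma~\ref{lem:inj} applies to the span of these matrices. So an iteration is good except with probability $N(N+d+3)/|\Gamma|$. Summing over the powers of two $N\le2d^2$, all iterations are good except with probability
\[
4d^2(2d^2+d+3)/|\Gamma|\ \le\ 16d^4/|\Gamma| .
\]

Assume that they are all good. In the last one $\min(N,\Delta)\le\rho<N$, so $\rho=\Delta$. If $\Delta=0$, Step~3 is correct. Otherwise, the linear map $\chi:\cN\to\K^{1\times\Delta}$ given by $Z\mapsto\sigma(Z)[\mathcal J]\,Q^{-1}$ sends the $\Delta$ products indexed by $\mathcal I$ to the unit vectors. These products therefore form a basis of $\cN$, and $\chi$ is the coordinate map of this basis. It follows that $M'_k$ is the matrix of $Z\mapsto ZM_k$ and that $f_i=\chi(F_i)$. Hence the $M'_k$ commute, the syzygies of the $f_i$ are those of the $F_i$, and Step~5 returns the required basis.

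We now bound the cost. Step~1 takes $O(nd^\omega)$ operations. The $G_i$ are obtained as the product of an $m'\times m$ matrix by an $m\times d^2$ matrix. As $m'\le\min(m,2d^2)$, cutting into blocks of size $m'$ does this in $O(md^2N^{\omega-2})$ operations. The $L_{j,\epsilon}$ similarly cost $O(nd^2N^{\omega-2})$, and the $Y_j$ cost $O(nd^\omega)$. By Proposition~\ref{prop:cover} and Lemma~\ref{lem:bsgs}, the chains and the matrices $P_k$ cost
\begin{equation}\label{eq:round}
O\big(t^2\kappa^2(m+n)(d+N)^\omega\big).
\end{equation}
The matrix $P_0$ has at most $\kappa^2N$ rows and $2N(t+1)$ columns, so its rank, $\mathcal I$ and $\mathcal J$ are also found within \eqref{eq:round}. Each $\sigma(F_i)$ costs $O(t(d+N)^\omega)$, so the same holds for Step~4, and by \ref{f:ns} for Step~5. Finally there are $O(\lambda)$ iterations, with $t\le\lambda$ and $n\le r\lambda$.
\end{proof}

This proves the first bound of Theorem~\ref{thm:syz}. For the second, we replace the chains by simpler ones.

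\begin{proposition}
Let $m$ and $r$ be fixed. At Step~2.b, take instead one chain for each box $\beta$ with $\beta_1,\dots,\beta_r\le N$ and $\vol\beta\le2^rN$. This chain consists of the list $(F_1,\dots,F_m)$ followed by the lists $(I,M_k^{2^l})$ for $k\in[r]$ and $1\le2^l<\beta_k$. Then the error bound of Proposition~\ref{prop:main} still holds, and the cost is $O(d^\omega\log(d)^{r+3})$.
\end{proposition}

\begin{proof}
The products of the chain attached to $\beta$ are the $F_i\bM^e$ with $e<\beta$. Consider the $\min(N,\Delta)$ smallest monomials in the $\prec$-monomial basis of $\ring^m/\Syz$. They give independent matrices $F_i\bM^e$. This set of monomials is closed under division, so each of its exponents satisfies $\prod_k(e_k+1)\le N$. Rounding each $e_k+1$ up to a power of two gives one of our boxes. Thus the products always include $\min(N,\Delta)$ independent matrices, and the correctness proof above applies.

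There are at most $(t+1)^r$ chains, of length $O(t)$, width $O(1)$ and volume $O(N)$. By Lemma~\ref{lem:bsgs}, an iteration costs $O(t^{r+2}(d+N)^\omega)$, rank computation included, and so do Steps~3 to~5. By \ref{f:dim} we have $N=O(d)$, and there are $O(\log d)$ iterations.
\end{proof}

\section{Evaluating a polynomial at commuting matrices}\label{sec:eval}

In this section $r$ is fixed, and we prove Theorem~\ref{thm:eval}. Rounding the degree bounds up to powers of two multiplies their product by at most $2^r$, so we assume that they form a box.

\subsection{Overview of the algorithm}

For a box $\gamma$ and a matrix $V\in\K^{j\times d}$ with rows $v_1,\dots,v_j$, let $\cK_\gamma(V)$ be the multi-Krylov matrix with rows $v_i\bM^e$, for $i\in[j]$ and $e<\gamma$. Its rows are sorted first by $i$, then by a fixed order on exponents. If it has $O(d)$ rows, it can be computed in $O(d^\omega\log d)$ operations by the doubling method of \cite{KG85,NS20}: for each $M_k^{2^l}$ with $2^l<\gamma_k$ in turn, multiply all rows found so far by this matrix.

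Suppose that a polynomial $g$ satisfies $g(\bM)=Z\,\cK_\gamma(V)$ for a known matrix $Z$. By commutativity, for every polynomial $h$,
\begin{equation}\label{eq:key}
(gh)(\bM)=Z\,\cK_\gamma(V)\,h(\bM)=Z\,\cK_\gamma\big(V\,h(\bM)\big).
\end{equation}
To evaluate a multiple of $g$, it is thus enough to apply the cofactor $h$ to $j$ vectors.

Section~\ref{sec:flanders} shows that $\ring_{<\gamma}$ contains such a $g\ne0$ with $j$ close to $d/\vol\gamma$. If $h$ lies in a box only a constant factor larger than $\gamma$, then \eqref{eq:key} involves Krylov matrices with $O(d+\vol\gamma)$ rows. Section~\ref{sec:div} shows that division by this single polynomial $g$ splits the input into such a multiple and at most $r$ pieces, each in a box of half the original volume. There are only polylogarithmically many boxes, so adding up the pieces that fall in the same box keeps the total work small.

\subsection{Polynomials with values in a Krylov space}\label{sec:flanders}

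Let $\gamma$ be a box, let $j=\lfloor d/\vol\gamma\rfloor+1$, and let $V\in\K^{j\times d}$. Then $\cK_\gamma(V)$ has more than $d$ rows. Let $v_i\bM^\alpha$ be the first row which is a linear combination of the earlier ones. This relation can be written
\begin{equation}\label{eq:rel}
v_i\,g(\bM)=\sum_{l<i}v_l\,g_l(\bM),\qquad g,g_l\in\ring_{<\gamma},
\end{equation}
where $\bX^\alpha$ has coefficient $1$ in $g$. We call $g$ the \emph{first relation} of $(\gamma,V)$. The next lemma adapts Flanders' argument \cite{Fla62}. For the full annihilator of one vector, the corresponding statement is \cite[Lem.\,2.5]{LLSZ26}.

\begin{lemma}\label{lem:flanders}
For random $V$, with probability at least $1-d/|\Gamma|$ there is a matrix $Z$ such that $g(\bM)=Z\,\cK_\gamma(V)$. If such a $Z$ exists and $\vol\gamma>d$, then $g(\bM)^2=0$.
\end{lemma}

\begin{proof}
Let $\rho\le d$ be the largest integer such that the first $\rho$ rows of $\cK_\gamma(V)$ are independent when $V$ has indeterminate entries. The first $\rho+1$ rows are then dependent for every $V$, over every extension of $\K$. By \ref{f:sz}, the first $\rho$ rows are independent for our random $V$ with probability at least $1-d/|\Gamma|$. Assume this, so that $v_i\bM^\alpha$ is row $\rho+1$.

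Let $u\in\K^{1\times d}$, let $T$ be an indeterminate, and replace $v_i$ by $v_i+Tu$. From the new row $\rho+1$, subtract the combination of the new first $\rho$ rows which has the same coefficients as in \eqref{eq:rel}. The result is
\[
(v_i+Tu)\,g(\bM)-\sum_{l<i}v_l\,g_l(\bM)=T\,u\,g(\bM).
\]
Hence the new first $\rho$ rows and the vector $u\,g(\bM)$ are dependent over $\K(T)$. All their minors of size $\rho+1$ are the zero polynomial, so they remain dependent at $T=0$. There the first $\rho$ rows are independent, so $u\,g(\bM)$ lies in their span. As $u$ is arbitrary, $Z$ exists.

If $\vol\gamma>d$, then $j=1$ and \eqref{eq:rel} reads $Vg(\bM)=0$. Taking $h=g$ in \eqref{eq:key} gives $g(\bM)^2=0$.
\end{proof}

\subsection{Division by one polynomial}\label{sec:div}

Let $c$ be the least power of two with $c\ge r$, and let $\eta=2c^{r-1}$. For a box $\beta$ and an index $k$ with $\beta_k\ge\eta$, let $\beta^{(k)}$ be the box obtained from $c\beta$ by replacing its $k$th entry by $\beta_k/\eta$. Then $\vol\beta^{(k)}=\frac12\vol\beta$. The cost estimate below is a simple case of relaxed multivariate division \cite{vdH17}; we include its proof.

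\begin{lemma}\label{lem:div}
Let $p\in\ring_{<\beta}$, and let $g\ne0$ satisfy $\deg_{X_k}g<\beta_k/\eta$ for all $k$. In $\sO(\vol\beta)$ operations, one can compute $h\in\ring_{<c\beta}$ and $p_k\in\ring_{<\beta^{(k)}}$ such that
\[
p=gh+\sum_{k\,:\,\beta_k\ge\eta}p_k .
\]
\end{lemma}

\begin{proof}
Renumber the variables so that $\beta_r$ is the largest entry of $\beta$. Put $\|e\|=\sum_ke_k/\beta_k$ and $\Sigma=\{e\in\mathbb N^r\mid\|e\|<r\}$. The set $\Sigma$ contains the supports of $p$ and $g$, and all its elements satisfy $e<c\beta$. Use the monomial order which compares the tuples $(\|e\|,e_{r-1},\dots,e_1)$ lexicographically. Let $\bX^\alpha$ be the leading monomial of $g$; we may assume that its coefficient is $1$.

Division by $g$ never increases $\|\cdot\|$. It therefore gives $p=gh+p'$, with $h$ supported on $\Lambda=\{e\in\mathbb N^r\mid e+\alpha\in\Sigma\}$, with $p'$ supported on $\Sigma$, and with no monomial of $p'$ divisible by $\bX^\alpha$. Each exponent $e$ of $p'$ thus has $e_k<\alpha_k<\beta_k/\eta$ for some $k$. This forces $\beta_k>\eta$ and $e<\beta^{(k)}$. Distributing the terms of $p'$ accordingly gives the $p_k$.

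To compute $h$, we use the Kronecker substitution
\[
\psi(e)=\beta_r\|e\|\prod_{l<r}(c\beta_l)+\sum_{k<r}e_k\prod_{l<k}(c\beta_l).
\]
The map $\psi$ is additive. Since $\beta_r\|e\|$ is an integer, $\psi$ is strictly increasing on $\Sigma$ for our order, with integer values in $[0,c^r\vol\beta)$. Writing $p[e]$ for the coefficient of $\bX^e$ in $p$, the coefficients of $h$ satisfy
\[
\sum_{e'\in\Lambda}h[e']\;g[e+\alpha-e']=p[e+\alpha]\qquad(e\in\Lambda).
\]
For $e'\in\Lambda$ and $a$ in the support of $g$ we have $e'+a\in\Sigma$, so $\psi(e'+a)=\psi(e+\alpha)$ holds only if $e'+a=e+\alpha$. Hence $g[e+\alpha-e']$ is the coefficient of $T^{\psi(\alpha)+\psi(e)-\psi(e')}$ in $\sum_ag[a]\,T^{\psi(a)}$.

The matrix of this system is therefore the principal submatrix, on the indices $\psi(\Lambda)$, of a unit triangular Toeplitz matrix of size $c^r\vol\beta$. We split the index range into two halves, solve for the upper half, subtract its contribution from the lower half using one univariate product, and solve for the lower half; unknowns outside $\psi(\Lambda)$ are set to zero. This recursion costs $\sO(\vol\beta)$, and one more product gives $p'$.
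\end{proof}

\subsection{The evaluation algorithm}

We attach a smaller box $\gamma(\beta)$ to every box $\beta$ of volume greater than $1$.
\begin{itemize}
\item If $\vol\beta\le(2\eta)^rd$, we call $\beta$ \emph{small} and set $\gamma(\beta)=(\max(1,\beta_k/\eta))_k$.
\item Otherwise we call $\beta$ \emph{large}. The box $(\max(1,\beta_k/(2\eta)))_k$ then has volume greater than $d$. We halve its entries, one at a time, to obtain a box $\gamma(\beta)$ with $d<\vol\gamma(\beta)\le2d$.
\end{itemize}
In both cases $\vol\gamma(\beta)<\vol\beta$ and $\vol\gamma(\beta)=O(d)$. For any nonzero $g\in\ring_{<\gamma(\beta)}$, the degree condition of Lemma~\ref{lem:div} holds for $g$ if $\beta$ is small, and for $g^2$ if $\beta$ is large.

A \emph{reducer} for $\beta$ is a triple $(V,g,Z)$ such that $V$ has $\lfloor d/\vol\gamma(\beta)\rfloor+1$ rows, $g$ is the first relation of $(\gamma(\beta),V)$, and $g(\bM)=Z\,\cK_{\gamma(\beta)}(V)$.

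\begin{algorithm}[\textsc{Evaluate}]\label{algo:eval}\mbox{}\\
\textsf{Input:} $\bM$; a box $\beta^*$; $p\in\ring_{<\beta^*}$; a reducer for each box $\beta$ with $1<\vol\beta\le\vol\beta^*$.\\
\textsf{Output:} $p(\bM)$.
\begin{enumerate}[label=\textbf{\arabic*.}]
\item Set $R\leftarrow0$, $q_{\beta^*}\leftarrow p$, and $q_\beta\leftarrow0$ for all other boxes of volume at most $\vol\beta^*$.
\item \textsf{For} each box $\beta$ with $1<\vol\beta\le\vol\beta^*$, by decreasing volume, with reducer $(V,g,Z)$:
  \begin{enumerate}[label=\textbf{\alph*.}]
  \item Apply Lemma~\ref{lem:div} to $q_\beta$, dividing by $g$ if $\beta$ is small and by $g^2$ if $\beta$ is large. Let $h$ and $(p_k)$ be the result.
  \item If $\beta$ is small, obtain $Vh(\bM)$ from $\cK_{c\beta}(V)$, and set $R\leftarrow R+Z\,\cK_{\gamma(\beta)}(Vh(\bM))$.
  \item Add each $p_k$ to $q_{\beta^{(k)}}$, and set $q_\beta\leftarrow0$.
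  \end{enumerate}
\item Return $R+q_{(1,\dots,1)}\,I$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:eval}
Algorithm~\ref{algo:eval} is deterministic and returns $p(\bM)$ in $\sO(d^\omega+\vol\beta^*)$ operations in $\K$.
\end{proposition}

\begin{proof}
Each iteration preserves the conditions $q_\beta\in\ring_{<\beta}$ and the identity $R+\sum_\beta q_\beta(\bM)=p(\bM)$. For a small box this follows from \eqref{eq:key}. For a large box it follows from $g(\bM)^2=0$, which holds by Lemma~\ref{lem:flanders}. An iteration adds terms only to boxes of smaller volume, so at the end only the constant $q_{(1,\dots,1)}$ can be nonzero. This proves correctness.

There are at most $(1+\log\vol\beta^*)^r$ iterations. Steps~2.a and~2.c cost $\sO(\vol\beta^*)$, including the squaring of $g$. For a small box we have $\vol\gamma(\beta)\ge\eta^{-r}\vol\beta$, so the number of rows of $\cK_{c\beta}(V)$ is at most
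\[
\Big(\frac{d}{\vol\gamma(\beta)}+1\Big)\,c^r\vol\beta\ \le\ c^r\big(\eta^r+(2\eta)^r\big)\,d\ =\ O(d).
\]
Each row of $Vh(\bM)$ is a linear combination of one block of these rows, so $Vh(\bM)$ is obtained in $O(d^2)$ further operations. The second Krylov matrix also has $O(d)$ rows. Hence Step~2.b costs $O(d^\omega\log d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Let $\beta^*$ be the input box. We construct reducers for all boxes $\beta$ with $1<\vol\beta\le\vol\beta^*$, by increasing volume. For a given $\beta$, we draw $V$ and compute the matrix $\cK_{\gamma(\beta)}(V)$, which has $O(d)$ rows, and its first relation $g$. We then compute $g(\bM)$ by Algorithm~\ref{algo:eval} on the box $\gamma(\beta)$. The reducers needed for this call are already known, since $\vol\gamma(\beta)<\vol\beta$. Finally we solve the linear system $g(\bM)=Z\,\cK_{\gamma(\beta)}(V)$, and we draw a new $V$ if it has no solution.

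Each trial costs $\sO(d^\omega)$. By Lemma~\ref{lem:flanders} and $|\Gamma|\ge2d$, it succeeds with probability at least $1/2$. By induction on the volume, $g(\bM)$ is always computed exactly, so every accepted triple is a reducer. The expected number of trials is at most $2(1+\log\vol\beta^*)^r$ in total. A last call to Algorithm~\ref{algo:eval} returns $p(\bM)$ within the announced cost.
\end{proof}

\begin{remark}
The polynomial $p$ of Example~\ref{ex:member} is supported on a monomial basis of cardinality $O(d)$, so its exponents satisfy $\prod_k(e_k+1)=O(d)$. It is thus a sum of $O(\log(d)^r)$ polynomials lying in boxes of volume $O(d)$. By Theorem~\ref{thm:eval}, a positive answer $B=p(\bM)$ to the membership test can be verified with certainty in expected time $\sO(d^\omega)$. For fixed $r$, both directions of the isomorphism between $\cA$ and the quotient of $\ring$ by the ideal of relations are therefore computed in $\sO(d^\omega)$ operations by randomized algorithms.
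\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BS87} D. Bayer and M. Stillman. A theorem on refining division orders by the reverse lexicographic order. \emph{Duke Math. J.} 55 (1987), 321--328.

\bibitem{BNP26} J. Berthomieu, V. Neiger and H. Passe. Computing submatrices of the Hermite normal form of a structured polynomial matrix. arXiv:2602.08027, 2026.

\bibitem{BNS22} J. Berthomieu, V. Neiger and M. Safey El Din. Faster change of order algorithm for Gr\"obner bases under shape and stability assumptions. \emph{ISSAC 2022}. arXiv:2202.09226.

\bibitem{BK78} R. P. Brent and H. T. Kung. Fast algorithms for manipulating formal power series. \emph{J. ACM} 25 (1978), 581--595.

\bibitem{CK91} D. G. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Inform.} 28 (1991), 693--701.

\bibitem{Cop94} D. Coppersmith. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. \emph{Math. Comp.} 62 (1994), 333--350.

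\bibitem{FGLM93} J.-C. Faug\`ere, P. Gianni, D. Lazard and T. Mora. Efficient computation of zero-dimensional Gr\"obner bases by change of ordering. \emph{J. Symbolic Comput.} 16 (1993), 329--344.

\bibitem{FM17} J.-C. Faug\`ere and C. Mou. Sparse FGLM algorithms. \emph{J. Symbolic Comput.} 80 (2017), 538--569.

\bibitem{Fla62} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{Gal74} A. Galligo. \`A propos du th\'eor\`eme de pr\'eparation de Weierstrass. In \emph{Fonctions de plusieurs variables complexes}, Lecture Notes in Math. 409, Springer, 1974.

\bibitem{GP69} I. M. Gelfand and V. A. Ponomarev. Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. \emph{Funct. Anal. Appl.} 3 (1969), 325--326.

\bibitem{Ger61} M. Gerstenhaber. On dominance and varieties of commuting matrices. \emph{Ann. of Math.} 73 (1961), 324--348.

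\bibitem{Gie95} M. Giesbrecht. Nearly optimal algorithms for canonical matrix forms. \emph{SIAM J. Comput.} 24 (1995), 948--969.

\bibitem{vdH17} J. van der Hoeven. On the complexity of multivariate polynomial division. In \emph{Applications of Computer Algebra (ACA 2015)}, Springer, 2017.

\bibitem{HO20} J. Holbrook and K. C. O'Meara. A computing strategy and programs to resolve the Gerstenhaber Problem for commuting triples of matrices. arXiv:2006.08588, 2020.

\bibitem{HNRS20} S. G. Hyun, V. Neiger, H. Rahkooy and \'E. Schost. Block-Krylov techniques in the context of sparse-FGLM algorithms. \emph{J. Symbolic Comput.} 98 (2020). arXiv:1712.04177.

\bibitem{Kal02} G. Kalai. Algebraic shifting. \emph{Adv. Stud. Pure Math.} 33 (2002), 121--163.

\bibitem{KV04} E. Kaltofen and G. Villard. On the complexity of computing determinants. \emph{Comput. Complexity} 13 (2004), 91--130.

\bibitem{KKR05} A. Kehrein, M. Kreuzer and L. Robbiano. An algebraist's view on border bases. In \emph{Solving Polynomial Equations}, Springer, 2005, 169--202.

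\bibitem{KG85} W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. \emph{Theoret. Comput. Sci.} 36 (1985), 309--317.

\bibitem{LLSZ26} J. Li, C. Luo, X. Song and Y. Zeng. Linear bounds and sharp exponential growth for commuting matrix algebra. arXiv:2611.08135, 2026.

\bibitem{NS20} V. Neiger and \'E. Schost. Computing syzygies in finite dimension using fast linear algebra. \emph{J. Complexity} 60 (2020), 101502. arXiv:1912.01848.

\bibitem{Pas19} J. E. Pascoe. An elementary method to compute the algebra generated by some given matrices and its dimension. arXiv:1812.10041, 2018.

\bibitem{PS73} M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2 (1973), 60--66.

\bibitem{Sch80} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27 (1980), 701--717.

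\bibitem{Sto00} A. Storjohann. \emph{Algorithms for Matrix Canonical Forms}. PhD thesis, ETH Z\"urich, 2000.

\bibitem{Sto01} A. Storjohann. Deterministic computation of the Frobenius form. \emph{FOCS 2001}, 368--377.

\end{thebibliography}
\end{document}
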